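# Online Active Learning That Is Locally Optimal on Every Stream

Claude

*Autonomous unpublished manuscript*

**Abstract** Online active learners such as the Passive-Aggressive Active (PAA) algorithms keep a worst-case mistake bound while querying only some labels. Their analysis does not say how many labels a given stream requires, or how to attain that number. We address both questions for every hypothesis class with a finite mistake bound $d$, without distributional assumptions. We propose Dissent-Aggressive Active learning (DAA), which updates even on unqueried rounds. Suppose that a learner who knows the whole labeled stream can manage with $m$ mistakes and $k$ queries, in a way that withstands small perturbations of the stream. Then DAA, which sees the stream online, makes $O(md\log^2T)$ mistakes and $O(kd\log T)$ queries in $T$ rounds. We show that the perturbations and both factors of $d$ are necessary. We also characterize the local label complexity combinatorially, and extend the guarantees to multi-class classification, cost-sensitive classification and adversarial label noise.

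**Keywords** Online learning · Active learning · Label complexity · Instance optimality · Cost-sensitive classification

## 1 Introduction

In online active learning, a learner predicts the label of each incoming instance and then decides, once and for all, whether to query it. Mistakes count whether or not they are observed. The standard approach for adversarial streams queries with probability $\delta/(\delta+|p_t|)$, where $p_t$ is the prediction margin and $\delta$ is a smoothing parameter (Cesa-Bianchi et al. 2006). Lu, Zhao and Hoi (2016) combined this rule with Passive-Aggressive (PA) updates, so that correctly classified queries also improve the model. They obtained mistake bounds for binary, multi-class and cost-sensitive tasks, and measured the label savings experimentally.

These results leave the labeling effort unexplained. Worst-case label bounds say little, because on some streams nothing improves much on uniform sampling. On other streams a constant number of labels suffices, yet the margin rule queries a constant fraction of the rounds and disagreement-based sampling queries all of them (Sect. 3.4). One would like a single algorithm that uses, on every stream, about as few labels as the best algorithm for that stream.

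Taken literally, this is impossible. An algorithm tailored to the stream may know that one inconspicuous example will matter later. We show that, up to logarithmic factors and a factor equal to the fully supervised mistake bound $d$, reliance on a few such examples is its only advantage.

Informally, we call a stream *auditable* with $m$ mistakes and $k$ queries if, even after a few examples are deleted, some learner that knows the stream queries $k$ labels on it and makes at most $m$ mistakes on every nearby realizable relabeling. Our results are as follows.

- DAA makes $O(md\log^2T)$ mistakes on every realizable stream, and $O(kd\log T)$ queries on every auditable one, without knowing $k$. The comparison involves only $O(md\log^2T)$ changed labels and $O(kmd\log^2T)$ deletions.
- When labels have a price, a variant that knows neither $m$ nor $k$ has total cost within $O(d\log T)$ of this benchmark. No algorithm achieves a ratio $o(d)$.
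- Auditability is characterized, up to factors polynomial in $d$ and $\log T$, by the size of a *core* of the stream.
- With $L$ adversarially corrupted labels, the mistake bound grows by $O(L)$. The label bound then compares with the hardest noise-free labeling of the same instances.

For linear classifiers with normalized margin $\gamma$, one can take $d=O(1/\gamma^2)$ in any dimension. The results are information-theoretic: the running time is polynomial for fixed $d$, but exponential in $d$.

Section 2 reviews related work. Section 3 presents and analyzes DAA. Section 4 treats multi-class and cost-sensitive tasks, and Sect. 5 treats noisy labels. Section 6 proves lower bounds, and Sect. 7 concludes.

## 2 Related work

Three lines of research bear on our results.

### 2.1 Online learning

The optimal deterministic mistake bound of a class is its Littlestone dimension (Littlestone 1988). For instances of norm at most $R$, separated with unit margin by a vector of norm at most $S$, PA makes at most $R^2S^2$ mistakes (Crammer et al. 2006). Ben-David et al. (2009) convert a mistake-bounded learner into a small family of experts, and our prior is a weighted form of their construction.

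Raising the weight of hypotheses whose objections have gone unchecked is also an existing idea. It appears in deterministic apple tasting (Chase and Mehalel 2024), and related potentials are used for online set cover (Alon et al. 2009).

### 2.2 Online active learning

Worst-case trade-offs between mistakes and labels go back to Helmbold and Panizza (1997) and Cesa-Bianchi et al. (2005). Analyses of margin-based rules express the label count through the algorithm's own margins, without comparing it with an optimum (Cesa-Bianchi et al. 2006; Raj and Bach 2022).

Label bounds for adversarial instances are known when labels follow a well-specified stochastic model (Dekel et al. 2012; Sekhari et al. 2023). They depend on quantities such as the eluder dimension of the class, and the accompanying lower bounds are worst case over streams. Castro et al. (2023) combine worst-case regret with label savings in a benign stochastic case.

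For i.i.d. instances, Hanneke and Yang (2021) develop a general theory of the trade-off, and Cui et al. (2026) optimize margin-based schedules for Gaussian data. Our query rule descends from disagreement-based sampling (Cohn et al. 1994) and query by committee (Freund et al. 1997).

### 2.3 Competitive analysis

In the pool-based setting, several algorithms compete with the best strategy for a given pool or distribution (Dasgupta 2004; Gonen et al. 2013; Price and Zhou 2023). Hanneke (2007) relates label complexity to certificates. Those learners see the instances in advance and can return to any of them.

Our benchmark follows the local minimax tradition in statistics (Cai and Low 2015), and refines order-oblivious instance optimality (Afshani et al. 2017). Our core is an individual-sequence analogue of the abstention region of Zhang and Chaudhuri (2014). We know of no earlier guarantee that competes with the label optimum on individual adversarial streams for general classes. The main new tool is Lemma 2, which turns a long run of uncertainty into a lower bound for all learners on a nearby stream.

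## 3 Dissent-Aggressive Active learning

### 3.1 Problem formulation and background review

Let $H$ be a class of possibly partial functions into a set $Y$ of $K\ge2$ labels. A labeled sequence is *realizable* if some member of $H$ is defined on all its instances and agrees with all its labels. Partial functions allow margin conditions. We fix a deterministic, fully supervised learner $\mathcal B$, such as PA, that makes at most $d\ge1$ mistakes on every realizable sequence.

A stream $\sigma=((x_1,y_1),\dots,(x_T,y_T))$, with $T\ge2$, is fixed in advance. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and may query $y_t$. Earlier labels cannot be queried. Learners know $T$, but their input may stop earlier without notice.

Predicting $a$ when the label is $y$ costs
$$c(a,y)=c_a\,\mathbb I[a\ne y],\qquad 1/\rho\le c_a\le1 .$$
For $\rho=1$ the cost is the number of mistakes. A learner is *$m$-safe* if its expected cost is at most $m$ on every realizable sequence of length at most $T$.

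Let $\mathcal H_t\subseteq Y^t$ be the set of realizable labelings of $x_1,\dots,x_t$. For $h\in\mathcal H_t$, let $h^-$ be $h$ without its last label. A *$\Delta$-neighbor* of $\sigma$ is a labeling $h\in\bigcup_t\mathcal H_t$ with $h_s\ne y_s$ in at most $\Delta$ rounds. For $U\subseteq[T]$, let $\sigma_U$ be the subsequence indexed by $U$.

**Definition 1** Let $m,k\ge1$. A realizable stream $\sigma$ is *$(m,k,\Delta)$-auditable* if, for every $U$ that omits at most $4k\Delta$ of its rounds, there is a randomized learner, called an auditor, such that:

(a) it makes at most $k$ queries on $\sigma_U$ in expectation;

(b) for every $\Delta$-neighbor $h$, its expected cost on $(x_t,h_t)_{t\in U,\,t\le|h|}$ is at most $m$.

The auditor may depend on $U$ and on all of $\sigma$, including the labels. Every $m$-safe learner satisfies (b). We allow $\Delta=\infty$, and auditability at one radius implies it at all smaller radii.

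Given a failure probability $\beta\in(0,1)$, set
$$\Lambda=\lceil(d+6)\ln(KT/\beta)\rceil,\qquad J=\lceil\log_2T\rceil+1 .$$

### 3.2 The DAA algorithm

We first define a prior on labelings. Let $\pi(\emptyset)=1$. For $h\in\mathcal H_t$, put $\pi(h)=(1-1/T)\pi(h^-)$ if $\mathcal B$, trained on $h^-$, predicts $h_t$ on $x_t$. Otherwise put $\pi(h)=\pi(h^-)/(KT)$. The extensions of a labeling together weigh no more than the labeling itself, and
$$\pi(h)\ge\tfrac14(KT)^{-d}\ge e^{-\Lambda},\qquad\text{so}\qquad|\mathcal H_t|\le4(KT)^d. \tag{1}$$

DAA maintains a weighted committee of labelings and works in stages. A query removes the members that it contradicts. In every round, queried or not, the members that dissent from the prediction gain weight. Thus the true labeling cannot be outvoted for long without raising the committee's estimate of the risk.

**Algorithm 1** Dissent-Aggressive Active learning (DAA)

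INPUT: tolerance $m\ge1$.

INITIALIZATION: $r=8m$ and $\kappa=1$. Start the first stage.

For $t=1,\dots,T$:

1. Observe $x_t$. Give weight $w_t(h)=0$ to each $h\in\mathcal H_t$ that contradicts a previously queried label. Give every other $h\in\mathcal H_t$ the weight
$$w_t(h)=\pi(h)\prod_{s<t,\ s\text{ in the current stage}}\Big(1+\frac{c(\hat y_s,h_s)}r\Big).$$
Let $W_t=\sum_hw_t(h)$ and $P_t=w_t/W_t$.
2. Predict a label $\hat y_t$ that attains $\mu_t=\min_a\mathbb E_{h\sim P_t}\,c(a,h_t)$.
3. Query $y_t$ with probability $q_t=\min\{1,\kappa\mu_t/r\}$.
4. Let $G_t$ be the sum of $\mu_s$ over the current stage, including round $t$. If $G_t\ge r\Lambda$, the stage is *complete*: double $\kappa$ and start a new stage.

By (1), a round involves $(KT)^{O(d)}$ labelings, each requiring a realizability test and a step of $\mathcal B$.

### 3.3 Analysis of mistake and label bounds

We use two standard inequalities. Let $X_t\in[0,1]$ be adapted random variables with conditional means $\bar X_t$. Over any fixed interval of rounds, each of
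$$\sum X_t\le2\sum\bar X_t+\Lambda,\qquad\sum\bar X_t\le2\sum X_t+2\Lambda \tag{2}$$
fails with probability at most $e^{-\Lambda}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{X_t}\le e^{2\bar X_t}$ and $\mathbb Ee^{-X_t}\le e^{-\bar X_t/2}$.

Let $P_t^-$ be the law of $h^-$ when $h\sim P_t$. The *variation* of the committee over an interval is
$$V=\sum\mathrm{TV}(P_t,P_{t+1}^-),$$
where the sum runs over consecutive rounds of the interval.

**Lemma 1** *On a realizable stream, every stage with $r\ge8$ has the following properties.*

*(a) For every round $t$ of the stage and every $h$ in the support of $P_t$, the sum of $c(\hat y_s,h_s)$ over the rounds $s\le t$ of the stage is at most $3r\Lambda$.*

*(b) The variation over the stage is at most $3\Lambda$.*

*(c) If $\kappa\ge T$, the stage is never completed.*

The proof is in Appendix 1. The next lemma is deterministic and applies to any sequence of committees.

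**Lemma 2** *Let $I$ be an interval of rounds. For $t\in I$, let $P_t$ be a distribution on $\mathcal H_t$, let $\mu_t=\min_a\mathbb E_{P_t}c(a,h_t)$, and let $V$ be the variation over $I$. Let $\sigma^\circ$ be an $(m,k,\Delta)$-auditable stream on the same instances, with labels $y^\circ$ and length at least $\max I$.*

*Let $N\subseteq I$. Suppose that for every $t\in I$, each $h$ in the support of $P_t$ is a $\Delta$-neighbor of $\sigma^\circ$ and satisfies*
$$\sum_{s\in N,\ s<t}\mu_s\,\mathbb I[h_s\ne y^\circ_s]\le b .$$
*Then*
$$\frac34\sum_{t\in N}\mu_t\le m(2+V)+4kb .$$

*Proof* Discard from $N$ the rounds with $\mu_t=0$, and assume $G=\sum_{t\in N}\mu_t>0$. For $t\in N$,
$$0<\mu_t\le c_{y^\circ_t}\,P_t(h_t\ne y_t^\circ), \tag{3}$$
so we can define $\nu_t=P_t(\,\cdot\mid h_t\ne y_t^\circ)$.

*Step 1: delete the unusually informative rounds.* Define the load of a round $s$ of $\sigma^\circ$ by
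$$\lambda_s=\sum_{t\in N,\ t>s}\mu_t\,\nu_t(h_s\ne y_s^\circ).$$
It measures how much later uncertainty a query at $s$ would remove. Exchanging the order of summation, the two assumptions on the supports give
$$\sum_s\lambda_s\le G\Delta,\qquad\sum_{s\in N}\mu_s\lambda_s\le Gb .$$
Let $U=\{s:\lambda_s\le G/(4k)\}$. By the first inequality, $U$ omits at most $4k\Delta$ rounds. By the second,
$$\sum_{s\in N\setminus U}\mu_s\le4kb. \tag{4}$$

*Step 2: turn the auditor into a bounded potential.* Run the auditor for $U$ on $\sigma^\circ_U$. Let $a_s$ be its random prediction in round $s$, and let $z_s$ be the probability that it queries round $s$. Then $\sum_{s\in U}z_s\le k$.

For a $\Delta$-neighbor $h$, let $E_s(h)$ be the event that every label queried before round $s$ agrees with $h$. Put
$$F(h)=\sum_{s\in U,\ s\le|h|}\mathbb E\big[c(a_s,h_s)\,\mathbb I[E_s(h)]\big].$$
On $E_s(h)$, the auditor run with the same coins on the labels $h$ also predicts $a_s$. Hence $0\le F(h)\le m$ by Definition 1(b).

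It follows that $\mathbb E_{P_t}F-\mathbb E_{P_{t+1}^-}F\le m\,\mathrm{TV}(P_t,P^-_{t+1})$. Telescoping gives
$$\sum_{t\in I}\mathbb E_{h\sim P_t}\big[F(h)-F(h^-)\big]\le m(1+V). \tag{5}$$

*Step 3: bound the increments from below.* All increments in (5) are nonnegative. If $t\in N\cap U$ and $h_t\ne y^\circ_t$, then
$$F(h)-F(h^-)\ge c_{y_t^\circ}\Pr\big(a_t=y_t^\circ\text{ and }E_t(h)\big).$$
By (3) and a union bound, the term of (5) for such a round is at least
$$\mu_t\Big(1-\Pr(a_t\ne y^\circ_t)-\sum_{s\in U,\ s<t}z_s\,\nu_t(h_s\ne y_s^\circ)\Big).$$
Since $\mu_t\le c_a$ for every $a$, the sum $\sum_{t\in N\cap U}\mu_t\Pr(a_t\ne y_t^\circ)$ is at most the auditor's expected cost on $\sigma^\circ_U$, which is at most $m$. Therefore
$$\sum_{t\in N\cap U}\mu_t\le m(2+V)+\sum_{s\in U}z_s\lambda_s\le m(2+V)+\frac G4 .$$
Adding (4) proves the lemma. □

**Theorem 1** *Let $M=24m\Lambda J$. On every realizable stream, the cost of DAA is at most $M$ with probability one. If the stream is $(m,k,2\rho M)$-auditable, then with probability at least $1-\beta$, DAA makes at most $513k\Lambda$ queries.*

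*Proof* By Lemma 1(c), there are at most $J$ stages. If $h$ is in the support of $P_t$, its prefixes are in the earlier supports. By Lemma 1(a), the total cost of the predictions against $h$ is then at most $3r\Lambda J=M$. The true labeling is always in the support, which proves the first claim.

Whenever $h_s\ne y_s$, the prediction costs at least $1/\rho$ against one of these two labels. Hence every supported labeling is a $2\rho M$-neighbor.

Let $Z_s$ indicate a query in round $s$. For every $t$ and $h\in\mathcal H_t$, apply the second inequality of (2) to $Z_s\mathbb I[h_s\ne y_s]$ over $s<t$. Also apply the first inequality to $Z_s$ over all rounds. By (1) and the choice of $\Lambda$, all of these hold with probability at least $1-\beta$. Assume that they do.

A labeling $h$ in the support of $P_t$ contradicts no earlier query, so
$$\sum_{s<t}q_s\,\mathbb I[h_s\ne y_s]\le2\Lambda .$$
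The rounds contributing to this sum were not queried. Those in the current stage therefore have $q_s=\kappa\mu_s/r$.

Apply Lemma 2 to a completed stage $I$, with $N=I$, $\sigma^\circ=\sigma$ and $b=2r\Lambda/\kappa$. Using Lemma 1(b), $r\ge8m$ and $\Lambda>2$, we get
$$\frac34r\Lambda\le m(2+3\Lambda)+\frac{8kr\Lambda}\kappa<\frac12r\Lambda+\frac{8kr\Lambda}\kappa. \tag{6}$$
Thus every completed stage has $\kappa<32k$. The values of $\kappa$ over all stages consequently sum to less than $128k$.

Within a stage, $\sum q_t\le\kappa(r\Lambda+1)/r\le2\kappa\Lambda$. Hence $\sum_tq_t\le256k\Lambda$, and (2) gives $\sum_tZ_t\le513k\Lambda$. □

*Remark* Suppose that for every ordering of a labeled data set, some $m$-safe learner uses at most $k$ labels on that ordering. Each subsequence is a prefix of some ordering, so every ordering is $(m,k,\infty)$-auditable. DAA is therefore also competitive, on every data set, with the best learner for that data set under its worst ordering.

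When labels have a price, the tolerance need not be supplied.

**Theorem 2** *Let $\rho=1$, and let a query cost $p\in(0,1]$. Run DAA with $r=8\cdot2^j$ and $\kappa=32\cdot2^j/p$ in stage $j=0,1,\dots$. If the stream is $(m,k,192\Lambda\max\{m,pk\})$-auditable, then with probability at least $1-\beta$,*
$$\text{mistakes}+p\cdot\text{queries}=O\big(\Lambda(m+pk)\big).$$

*Proof* Let $j^*$ be the first index with $2^{j^*}\ge\max\{m,pk\}$. Through stage $j^*$, Lemma 1(a) bounds the cost against every supported labeling by $48\cdot2^{j^*}\Lambda\le96\Lambda\max\{m,pk\}$. All these labelings are therefore neighbors at the stated radius.

Stage $j^*$ has $r\ge8m$ and $\kappa\ge32k$. On the event used in Theorem 1, inequality (6) shows that it is never completed. The number of queries is at most $4\Lambda\sum\kappa+\Lambda=O(2^{j^*}\Lambda/p)$. □

### 3.4 Which streams need few labels

In this subsection $\rho=1$. Call $C\subseteq[T]$ an *$(a,\Delta)$-core* of $\sigma$ if every $\Delta$-neighbor differs from $y$ in at most $a$ rounds outside $C$.

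The auditors constructed here and in Sect. 6 share one form. They predict the labels of $\sigma_U$ until they see an unexpected instance or label. They then *fall back*: they start $\mathcal B$ afresh and query every round, making at most $d$ further mistakes.

**Theorem 3** *Let $\sigma$ be realizable.*

*(a) If $m\ge3d$ and $C$ is an $(m/3,\Delta)$-core, then $\sigma$ is $(m,\max\{1,3|C|/m\},\Delta)$-auditable.*

*(b) If $\sigma$ is $(m,k,\Delta)$-auditable, then it has an $(8m,\Delta)$-core of size at most $4k\Delta\Lambda$.*

*Proof* (a) Query each round of $C\cap U$ independently with probability $3/m$. On a neighbor, the auditor makes at most $m/3$ mistakes outside $C$ before falling back. It makes at most $m/3$ mistakes inside $C$ in expectation before falling back, and at most $d\le m/3$ afterwards.

(b) Let $\nu$ be any distribution on neighbors, and let
$$C_\nu=\{s:\nu(s\le|h|\text{ and }h_s\ne y_s)>1/(4k)\}.$$
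Then $|C_\nu|\le4k\Delta$. Run the auditor for $U=[T]\setminus C_\nu$ on $\sigma_U$. For $h\sim\nu$, it queries a label that contradicts $h$ with probability at most $1/4$.

Suppose $h$ differs from $y$ in $n>8m$ rounds of $U$. If none of them is queried, the runs on $h$ and on $y$ coincide and make at least $n$ mistakes between them. This has probability at most $2m/n<1/4$. So such an $h$ is contradicted with probability at least $3/4$, and these labelings have $\nu$-measure at most $1/3$.

Start with $C=\emptyset$. Repeatedly add $C_\nu$, where $\nu$ is uniform on the neighbors that still have more than $8m$ differences outside $C$. Each step leaves at most a third of them. There are fewer than $e^\Lambda$ neighbors, so $\Lambda$ steps suffice. □

At the radius of Theorem 1, the local label complexity is thus the core size divided by $m$, up to a factor $O(\Lambda^2J)$ and constant changes in $m$. In particular, when $m\ge3d$, DAA makes $O(\Lambda(1+|C|/m))$ queries for every $(m/3,2M)$-core $C$, although the core may depend on the whole future.

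*Example* Consider linear classifiers of norm at most 4 with unit margin, so that PA gives $d=16$ on unit vectors. Let $x_t=(y_te_0+e_t)/\sqrt2$, where $e_0,e_1,\dots$ are orthonormal. Each instance has one useful feature and one private feature, and $u=\sqrt2e_0$ separates the stream.

- Disagreement-based sampling queries all $T$ rounds. The vector $u-2\sqrt2y_te_t$ has squared norm 10 and flips only the label of $x_t$.
- Hard-margin PAA projects onto halfspaces containing $u$, so its weight vector has norm at most $2\|u\|$. It queries each round with probability at least $\delta/(\delta+2\sqrt2)$.
- A separator with nonnegative $e_0$-coordinate needs a coordinate of magnitude at least $\sqrt2$ for each flipped label, so it flips at most 8. Likewise, one with negative $e_0$-coordinate preserves at most 8. Querying the first 9 retained rounds shows that the stream is $(25,9,\infty)$-auditable.

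For fixed $\beta$, DAA therefore makes $O(\log^2T)$ mistakes and $O(\log T)$ queries on this stream.

## 4 Extension to multi-class and cost-sensitive online classification

### 4.1 Multi-class classification

Section 3 already allows $K$ labels. For the multi-prototype model with $\|x_t\|\le R$, unit margin and $\sum_{a}\|w^a\|^2\le S^2$, multi-class PA makes at most $2R^2S^2$ mistakes (Crammer et al. 2006). Taking it as $\mathcal B$, Theorems 1–3 hold with
$$\Lambda=O\big(R^2S^2\log(KT/\beta)\big).$$
Each realizability test is a convex feasibility problem.

### 4.2 Cost-sensitive classification

With a rare positive class there are three resources: false negatives, false positives and labels. DAA approximates every locally achievable combination of the three.

**Theorem 4** *Let $Y=\{-1,+1\}$, $m_p,m_n\ge1$ and $\Delta=96\Lambda J\max\{m_p,m_n\}$. Suppose $\sigma$ satisfies Definition 1, with (b) replaced by the requirement of at most $m_p$ false negatives and $m_n$ false positives in expectation. Then DAA, tuned using only $m_p$ and $m_n$, makes at most $48\Lambda Jm_p$ false negatives and $48\Lambda Jm_n$ false positives. With probability at least $1-\beta$, it makes at most $513k\Lambda$ queries.*

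*Proof* Let $m_0=\min\{m_p,m_n\}$, and set $c_{-1}=m_0/m_p$, $c_{+1}=m_0/m_n$ and $m=2m_0$. The auditors have expected cost at most $m$. We have $\rho=\max\{m_p,m_n\}/m_0$ and $M=48m_0\Lambda J$, so $2\rho M=\Delta$. Apply Theorem 1, and divide its cost bound by $c_{-1}$ and by $c_{+1}$. □

The approximation factors do not depend on the ratio of the two costs.

## 5 Extension to noisy labels

Now let $\rho=1$ and let the labels be arbitrary. Assume $\mathcal H_T\ne\emptyset$, which always holds for a nonempty class of total functions. Let $L$ be the Hamming distance from $y$ to $\mathcal H_T$. The learner does not know $L$.

### 5.1 The robust DAA algorithm

Let $B=\Lambda J$. For $i=0,\dots,J-1$, run a copy of DAA with tolerance $m_i=2^im$ and $r=64m_i$. Each copy uses only its own queries, and differs from Algorithm 1 in three ways.

1. It queries with probability $q_t=\min\{\kappa\mu_t,64\}/r$.
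2. A labeling gets weight zero only after contradicting more than $B$ queried labels in total. Until then, its weight is the product in Algorithm 1 times $2^{-e_t(h)}$. Here $e_t(h)$ counts its contradictions in the current stage before round $t$.
3. A stage is complete when $G_t\ge r\max\{\Lambda,\ln(1/W_t)\}$.

If all weights vanish, the copy stops querying and predicts a fixed label.

The copies are combined without further labels, in the manner of Lepski (1991). Let $M_i=384m_iB$. A master predicts as copy $i$, starting with $i=0$. After each round it moves to the largest $j>i$, if there is one, such that its predictions have differed from those of copy $j$ more than $4M_j$ times.

### 5.2 Analysis of mistake and label bounds

**Theorem 5** *With probability at least $1-\beta$, robust DAA makes $O(L+m\Lambda J)$ mistakes. Suppose also that every realizable labeling of every prefix of $x_1,\dots,x_T$ is $(m_i,k,2M_i)$-auditable for all $i<J$. Then, on the same event, robust DAA makes $O(k\Lambda J^3)$ queries.*

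The proof is in Appendix 2.

*Remark* The second assumption holds if these labelings are $(m,k,\infty)$-auditable. It concerns only noise-free labelings, and the resulting label bound does not depend on $L$.

## 6 Lower bounds

This section uses $\rho=1$. All auditors below fall back as in Sect. 3.4, and are in fact $m$-safe. We first show that deletions cannot be left out of Definition 1.

**Theorem 6** *Let $k,n\ge1$ and $R\ge m\ge4$ be integers, with $m$ even. There are a binary class with $d=2$ and a family of realizable streams of length $T\le2knR$ with the following properties.*

*(a) For each stream and each deletion of at most $D$ rounds, some $m$-safe learner makes at most $k+n\lfloor2D/m\rfloor$ queries on what remains.*

*(b) Every $(R/8)$-safe learner makes at least $kn/4$ queries in expectation on one of the streams.*

*Proof* The class consists of the zero function and the indicators of the pairs $\{a_{i,g},b_{i,g,j}\}$, for $i\in[k]$ and $g,j\in[n]$. Predicting 0, except on instances already seen with label 1, makes at most two mistakes.

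A stream has all labels zero and is indexed by $g_1,\dots,g_k$. Its $i$th part presents each $a_{i,g}$ in a block of $m/2$ copies. It then presents each $b_{i,g_i,j}$ in a block of $R$ copies.

For (a), query the first retained copy of each $a_{i,g_i}$. If all its copies were deleted, query the first retained copy of each $b_{i,g_i,j}$ instead. This happens for at most $\lfloor2D/m\rfloor$ values of $i$. On any realizable input, the learner makes at most $m/2$ mistakes before falling back and at most two afterwards.

For (b), choose $g_1,\dots,g_k$ in turn. In part $i$, let $z_g$ be the probability of a query in the block of $a_{i,g}$. It does not depend on $g_i$. If every $z_g\ge1/4$, this part costs at least $n/4$ queries.

Otherwise choose $g_i=g$ with $z_g<1/4$. Let $z'_j$ be the probability of a query in the block of $b_{i,g,j}$. By safety on the zero function, the learner predicts 1 at most $R/8$ times in this block in expectation. Under the target $\{a_{i,g},b_{i,g,j}\}$, its run is unchanged until one of these two instances is queried. Safety on that target gives
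$$R-R/8-R(z_g+z_j')\le R/8 .$$
Hence $z_j'\ge1/2$ for every $j$, and this part costs at least $n/2$ queries. □

*Remark* For $k=1$ and $D<m/2$, a tailored learner needs one label. Yet every learner with mistake bound $R/8$ needs $\Omega(T/R)$ labels on some stream of the family, as uniform sampling does. For $D\le km/2$, taking $n=\lfloor km/(2D)\rfloor$ gives a ratio of $\Omega(km/D)$. The deletion budget must therefore grow with $km$, as it does in Theorem 1.

Both factors of $d$ are needed even when arbitrary deletions are allowed.

**Theorem 7** *Let $m\ge8d$ be even. For arbitrarily large $T$, each of the following holds for some class with mistake bound $d$ and some distribution on streams.*

*(a) Every stream is $(m,d,\infty)$-auditable, but every learner with at most $T/(4m)$ expected queries makes at least $dm/8$ expected mistakes. Here $K=2$.*

*(b) Every stream is $(m,\lceil\log_2T\rceil,\infty)$-auditable, but every learner with at most $d/2$ expected queries makes at least $T/4$ expected mistakes. Here $K\le2T$.*

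*Proof* (a) The instances are the non-root nodes of a complete $n$-ary tree of depth $d$, with $n$ even. The hypotheses are the indicators of root-to-leaf paths, so the mistake bound is at most $d$. Choose the target path uniformly. Level by level, present the $n$ children of its current node, each in a block of $r=m/2$ copies. Thus $T=dnr$.

The auditor queries the first retained copy of each node on the target path. Any other path contains at most one instance of the stream that is off the target path. The auditor therefore makes at most $r+1+d\le m$ mistakes.

For the lower bound, fix a level and condition on the history before it. Consider the run in which every query at this level is answered 0. Let $z_i$ be the probability of a query in block $i$, and let $e_i$ be the expected number of predictions of 1 there.

If child $j$ is on the target path, the expected number of queries at this level is at least $\sum_{i<j}z_i$. The expected number of mistakes is at least $\sum_{i<j}e_i+(r-e_j-rz_j)_+$. Put $Z=\sum_{i\le n/2}z_i$ and average over $j$. This gives at least $Z/2$ queries and at least
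$$\frac12\sum_{i\le n/2}e_i+\frac1n\sum_{j\le n/2}(r-e_j-rz_j)\ge\frac r2-\frac{rZ}n$$
mistakes.

Summing over the levels, a learner with $Q$ expected queries makes at least $dr/2-2rQ/n$ expected mistakes. For $Q\le T/(4m)=dn/8$, this is at least $dm/8$.

(b) Take a prime field of size between $T$ and $2T$, and the class of polynomials of degree less than $d$. Interpolation makes at most $d$ mistakes. The stream consists of $T$ distinct field elements, labeled by a uniformly random polynomial.

The auditor queries $\lceil\log_2T\rceil$ independent uniform positions among the first $m/2$ retained rounds. If fewer rounds are retained, it needs no queries. A different polynomial agrees on less than a quarter of these rounds, so it escapes detection with probability at most $1/T$. The expected number of mistakes is at most $m/2+d+1\le m$.

A learner with at most $d/2$ expected queries knows fewer than $d$ labels at any given round with probability at least $1/2$. In that case the current label is conditionally uniform, so the prediction is wrong with probability at least $1/2$. □

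Letting $T$ grow in part (a) shows that, for every fixed price, the ratio in Theorem 2 must be $\Omega(d)$.

## 7 Conclusions

We gave one online active learner that, on every realizable stream, competes with any learner designed for a small neighborhood of that stream. With priced labels, the best possible competitive ratio is the mistake bound of the class, up to a logarithmic factor and in the worst case over classes. The same method handles multi-class labels, asymmetric costs and adversarial noise.

Several questions remain. We have not determined the necessary logarithmic factors, and Theorem 7(b) establishes the factor $d$ in the label bound only for small $k$. The guarantee under noise compares with the hardest clean labeling rather than the actual one. Most importantly, DAA runs in time exponential in $d$. We do not know how much of its guarantee can be achieved for linear classifiers in time polynomial in the inverse margin.

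## Appendix 1: Proof of Lemma 1

In the first round of a stage, $W_t\le1$. In every round the true labeling has weight at least $e^{-\Lambda}$, so $W_t\ge e^{-\Lambda}$. Also $G_t<r\Lambda$ before the last round of the stage, and $G_t\le r\Lambda+1$ always.

Within a stage, the extensions of $h\in\mathcal H_t$ have total weight at most $w_t(h)(1+c(\hat y_t,h_t)/r)$ in round $t+1$. Hence
$$W_{t+1}\le W_t(1+\mu_t/r). \tag{7}$$

(a) For a supported $h$, inequality (7) gives
$$e^{-\Lambda}\prod_{s\le t\text{ in the stage}}\Big(1+\frac{c(\hat y_s,h_s)}r\Big)\le W_t\Big(1+\frac{\mu_t}r\Big)\le e^{G_t/r}.$$
Since $\ln(1+c/r)\ge c/(r+1)$ for $c\in[0,1]$, the total cost is at most $(r+1)(2\Lambda+1/r)\le3r\Lambda$.

(b) If two distributions satisfy $P\le\alpha P'$ pointwise, then $\mathrm{TV}(P,P')\le1-1/\alpha\le\ln\alpha$. Let
$$\tilde P_t(h)=P_t(h)\,\frac{1+c(\hat y_t,h_t)/r}{1+\mu_t/r}.$$
Then $P_t\le(1+\mu_t/r)\tilde P_t$ and $P_{t+1}^-\le(1+\mu_t/r)(W_t/W_{t+1})\tilde P_t$. By the triangle inequality,
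$$\mathrm{TV}(P_t,P^-_{t+1})\le\frac{2\mu_t}r+\ln\frac{W_t}{W_{t+1}}. \tag{8}$$
Summing over all rounds of the stage but the last gives $V\le2\Lambda+\Lambda$.

(c) We always have $P_t(h_t\ne y_t)\ge\mu_t$. On a queried round, (7) therefore improves to $W_{t+1}\le W_t(1-\mu_t+\mu_t/r)$. Taking logarithms and summing, the queried rounds other than the last round contribute at most $2\Lambda$ to $G_t$.

An unqueried round has $\mu_t<r/\kappa\le r/T$. Thus $G_t\le2\Lambda+1+r<r\Lambda$ throughout the stage. □

## Appendix 2: Proof of Theorem 5

Fix $y^*\in\mathcal H_T$ at distance $L$ from $y$. For a given copy, call a round *heavy* if $\kappa\mu_t>64$, and *light* otherwise. For each copy, with query indicators $Z_s$, require the following instances of (2):

- the second inequality for $Z_s\mathbb I[h_s\ne y_s]$ over $s<t$, for every $t$ and $h\in\mathcal H_t$;
- the second inequality for $Z_s\mu_s\mathbb I[s\text{ is heavy}]$ over every interval;
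- the first inequality for $Z_s$ and for $Z_s\mathbb I[y_s\ne y^*_s]$ over all rounds.

There are at most $J(4T(KT)^d+T^2+2)\le\beta e^\Lambda$ of them. They all hold with probability at least $1-\beta$, and we assume that they do. Steps 1–3 concern a fixed copy $i$.

*Step 1: light rounds carry most of the risk.* Consider a completed stage with last round $\tau$ and total risk $G=G_\tau$. Then $G/r\ge\max\{\Lambda,\ln(1/W_\tau)\}$. Inequalities (7) and (8) still hold, so $V\le3G/r$.

On a queried round, $W_{t+1}\le W_t(1-\mu_t/2+\mu_t/r)$. Taking logarithms and summing over the stage gives
$$\sum Z_t\mu_t\le4G/r+1\le5G/r .$$
Heavy rounds are queried with probability $64/r$. By (2),
$$\frac{64}r\sum_{t\text{ heavy}}\mu_t\le\frac{10G}r+2\Lambda\le\frac{12G}r .$$
The light rounds therefore have total risk at least $3G/4$. If $\kappa\ge T$, their total risk is at most $64<3r\Lambda/4$, which is impossible. Hence there are at most $J$ stages.

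*Step 2: supported labelings stay close to the predictions.* Let $h$ be in the support of $P_t$, and write $e=e_t(h)$. Its prefixes have weight at least $\exp(-\Lambda-e)$ throughout the current stage. Since the stage was not completed before round $t$,
$$G_t\le r(\Lambda+e)+1. \tag{9}$$
As in Lemma 1(a), $h$ differs from the copy's predictions in at most $(r+1)(\Lambda+e+G_t/r)\le3r(\Lambda+e)$ rounds of this stage.

Apply this bound to the prefixes of $h$ in each stage. Their contradictions total at most $B$, so $h$ differs from the predictions in at most $3r(\Lambda J+B)=M_i$ rounds overall.

*Step 3: queries.* For a completed stage, choose any $y^\circ$ in the support of $P_\tau$. By Step 2, all labelings supported during the stage are $2M_i$-neighbors of $y^\circ$. By assumption, $y^\circ$ is $(m_i,k,2M_i)$-auditable.

Each $h$ in the support of $P_t$ satisfies
$$\sum_{s<t}q_s\mathbb I[h_s\ne y_s]\le2B+2\Lambda\le4B,$$
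and so does $y^\circ$. On light rounds $q_s=\kappa\mu_s/r$. By the triangle inequality, Lemma 2 applies with $N$ the set of light rounds and $b=8rB/\kappa$. Using $r=64m_i$ and $G/r\ge2$, it gives
$$\frac9{16}G\le m_i\Big(2+\frac{3G}r\Big)+\frac{32krB}\kappa\le\frac G{16}+\frac{32krB}\kappa .$$
Since $G\ge r\Lambda$, every completed stage has $\kappa\le64kJ$.

By (9), each stage has $\sum q_t\le\kappa(\Lambda+B+1)$. The copy therefore makes $O(kJB)$ queries, and all $J$ copies together make $O(k\Lambda J^3)$.

*Step 4: mistakes.* Let $i^*$ be the least index with $m_{i^*}\ge4L/B$. It exists because $m_{J-1}\ge T$.

A copy $j\ge i^*$ has $q_t\le1/m_j$, so it queries at most $2L/m_j+\Lambda\le B$ corrupted labels. Thus $y^*$ stays in its support. By Step 2, its predictions differ from $y^*$ in at most $M_j$ rounds.

While the master's index is at most $i^*$, the master differs from copy $i^*$ in at most $4M_{i^*}+1$ rounds. For any $j>i^*$, it then differs from copy $j$ in at most
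$$5M_{i^*}+1+M_j\le4M_j$$
rounds. Its index therefore never exceeds $i^*$, and it makes at most $L+5M_{i^*}+1$ mistakes. Finally, $m_{i^*}\le\max\{m,8L/B\}$, so this bound is $O(L+m\Lambda J)$. □
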